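\documentclass[authoryear,a4paper,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\rk}{\mathit{rk}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\begin{frontmatter}
\title{One Side of the Market is Enough for Large Worst-Case Losses from Integration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The integration of balanced marriage markets can cost the average agent 37.5\% of their preference list when the preferences of both sides are tailored to each other. I take women's preferences as given and study the worst case over men's preferences and the division into communities. In the limit of many large communities, the loss that no stable mechanism avoids is at least 25\% for every profile of women's preferences, and 50\% for almost every profile. Both constants are tight. I also determine men's worst-case loss for each profile. If women's preferences come from a lottery that ignores the communities, men's worst-case expected loss under deferred acceptance is 50\% with independent draws, and at least 29.6\% with any lottery. A single common draw, which gives one third, is not optimal.
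\end{abstract}
\end{frontmatter}

\section{Introduction}

Seats in public schools, like other goods allocated without money, are often assigned in local markets that could be run as a single one. Whether they should be depends on preferences. Integration produces expected gains when all preferences are independent and uniformly random \citep{ortega2018}, and \citet{klein2024} estimate sizeable gains for students in Budapest. However, \citet{ortega2019} constructs large marriage markets in which, under any stable mechanism, integration moves the average agent's spouse down by 37.5\% of the preference list. He also shows that this loss is always below 50\%. \citet{kumar2022} prove that 50\% is tight for housing markets, and report 37.5\% as the best figure available for marriage markets.

In Ortega's construction the preferences of the two sides are tailored to each other. Yet in school choice the preferences of one side are priorities, which a designer can choose or draw by lottery. One may hope that large losses disappear when priorities are typical, well chosen or random. In this paper I show that they do not, as long as priorities are set without regard to the communities.

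I consider $\kappa$ communities, each with $n$ men and $n$ women, who can be read as students and school seats. Women's preferences are given, and I take the worst case over men's preferences and the division of the society into communities. Losses are measured as a fraction of the preference list, and all the figures below are large-market limits.

First, I find men's worst-case loss for every profile of women's preferences. It equals $1-\rho$, where $\rho$ is the best average percentile rank that any matching gives to women. It is therefore at least 50\%. Averaging over both sides, the worst-case loss is at least 25\% for every profile, and this constant cannot be raised. These results hold for any $\kappa\ge2$ under the men-optimal stable mechanism, and for all stable mechanisms when $\kappa$ is large. When $n$ and $\kappa$ are both large, almost every profile admits an average loss of 50\%, the largest possible.

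Second, I let women's preferences be drawn by a lottery after men's preferences and the communities have been fixed, and I take $\kappa$ large. If each woman draws her list independently and uniformly, men's worst-case expected loss is 50\%, the maximum for any lottery that treats men symmetrically. If $n$ is also large, the average agent can lose 25\%. Thus the expected gains in \citet{ortega2018} do not survive when only one side is random. I then show that no lottery brings men's worst-case expected loss below 29.6\%. A single draw shared by all women gives one third, and under the men-optimal mechanism a hybrid of the two lotteries does slightly better than either.

Several papers are related to these results. \citet{klein2024} show that any school choice problem with enough seats can be divided so that integration weakly harms all students, but this result does not quantify the harm. \citet{kesten2010} and \citet{ortega2025} give examples, with purpose-built priorities, in which deferred acceptance produces very poor ranks. The shift between two matchings that I use also appears in the latter. \citet{gonczarowski2014} designs one side's lists to force a unique stable matching, using blacklists, which are not available here. Markets with one random side go back to \citet{wilson1972}, \citet{knuth1976} and \citet{knoblauch2009}, and \citet{ashlagi2019} compare single and multiple lotteries when students' preferences are random. The constant one third is due to \citet{bhalgat2011}, who obtain it for random serial dictatorship when some matching gives everyone nearly their first choice. I adapt their argument, as well as their nested preference lists, which resemble those of \citet{karp1990}.

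\section{Model}

The model follows \citet{ortega2019}. A society consists of $N=\kappa n\ge4$ men and $N$ women, where $\kappa\ge2$. Every agent strictly ranks all agents of the other side and finds them all acceptable. I write $\rk_x(y)\in\{1,\dots,N\}$ for the position of $y$ in the list of $x$, and $\succ_W$ for the profile of women's preferences. A \emph{completion} consists of a profile of men's preferences and a division of the society into $\kappa$ \emph{communities} of $n$ men and $n$ women.

A matching is \emph{stable} if no man and woman prefer each other to their spouses. A \emph{stable matching scheme} $\sigma$ selects a stable matching in each community and a stable matching of the society. The former together make up the matching $\mu$ before integration, and the latter is the matching $\nu$ after integration. The \emph{men-optimal scheme} $\sigma^*$ always selects the stable matching that men like best.

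Men's average percentile rank in a matching $\nu$ is
\[
R_M(\nu)=\frac1{N^2}\sum_m\rk_m(\nu(m)),
\]
and \emph{men's loss from integration} is $L_M(\sigma)=R_M(\nu)-R_M(\mu)$. I define $R_W$ and $L_W$ likewise. The \emph{average loss} is $L=(L_M+L_W)/2$, which is $-\overline\Gamma$ in Ortega's notation. Finally, $\rho$ is the minimum of $R_W$ over all matchings, stable or not. It depends only on $\succ_W$. Averaging over all matchings gives $\rho\le\frac{N+1}{2N}$, with equality if all women have the same list.

I use four standard facts; see \citet{roth1990} for the first three.
\begin{enumerate}
\item Men-proposing deferred acceptance (DA) finds the men-optimal stable matching, and the set of proposals made does not depend on their order \citep{gale1962,mcvitie1971}. The same holds with the sides exchanged.
\item All men weakly prefer one stable matching to another if and only if all women weakly prefer the second to the first.
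\item No man can obtain a better wife under DA by misreporting his list \citep{dubins1981,roth1982}.
\item A matching $\nu$ is Pareto efficient for women if and only if it results from a \emph{serial dictatorship} \citep{abdulkadiroglu1998}. This means that agents can be labelled so that $\nu(w_i)=m_i$ and $w_i$ prefers $m_i$ to $m_j$ whenever $j>i$.
\end{enumerate}
All $o(1)$ terms are uniform over preferences and lotteries.

\section{Results}

Women's preferences alone place a ceiling on the losses from integration.

\begin{proposition}\label{p:upper}
For any $\succ_W$, any completion and any stable matching scheme, $L_M\le1-\rho$ and $L\le(1-\rho)/2$.
\end{proposition}

\begin{proof}
There are $N(N-1)$ pairs of a man and a woman who are not married in $\nu$. By stability, at most one member of each pair prefers the other to their spouse. Let $Z$ be the number of these pairs in which neither does. The ranks of all $2N$ agents add up to $2N+N(N-1)-Z$, so
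\begin{equation}\label{e:count}
R_M(\nu)+R_W(\nu)=1+\frac1N-\frac Z{N^2}.
\end{equation}
Since $R_M(\mu)\ge1/N$, we obtain $L_M\le1-R_W(\nu)$ and $2L\le1-R_W(\mu)$. Both right-hand sides are at most $1-\rho$.
\end{proof}

The following example shows how to approach the ceiling. The communities are $\{w_1,w_3,m_2,m_4\}$ and $\{w_2,w_4,m_1,m_3\}$. Spouses are underlined before integration and boxed after it.
\[
\begin{array}{ll}
m_1:\ \boxed{w_1}\succ\underline{w_4} & \quad w_1:\ \boxed{m_1}\succ\underline{m_2}\succ m_3\succ m_4\\[2pt]
m_2:\ \underline{w_1}\succ w_3\succ\boxed{w_2} & \quad w_2:\ \boxed{m_2}\succ\underline{m_3}\succ m_4\succ m_1\\[2pt]
m_3:\ \underline{w_2}\succ w_1\succ\boxed{w_3} & \quad w_3:\ \boxed{m_3}\succ\underline{m_4}\succ m_1\succ m_2\\[2pt]
m_4:\ \underline{w_3}\succ w_1\succ w_2\succ\boxed{w_4} & \quad w_4:\ \boxed{m_4}\succ\underline{m_1}\succ m_2\succ m_3
\end{array}
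\]
Man $m_1$ starts a chain of rejections, and each displaced man tries women who turn him down before he settles. With an arbitrary $\succ_W$, padding men's lists in this way may create another stable matching that men like better. The next lemma prevents this with a small random set of men whose marriages cannot change.

\begin{lemma}\label{l:complete}
Fix $\succ_W$. Let $\nu$ result from a serial dictatorship, labelled as in Fact 4, and let $\mu$ be a matching that shares no couple with $\nu$. Let $D_0$ be the set of women $w_i$ such that $\mu(w_i)=m_j$ for some $j<i$. There exist men's preferences such that
\begin{enumerate}
\item[(i)] no man $m$ prefers any woman other than $\nu(m)$ to $\mu(m)$;
\item[(ii)] $\nu$ is the unique stable matching of the society;
\item[(iii)] $R_M(\nu)+R_W(\nu)-R_M(\mu)\ge1-2|D_0|/N-9/\sqrt N$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take a set of women $D\supseteq D_0$, to be chosen below. Call a man $m$ \emph{active} if $\mu(m)\notin D$, and a \emph{guard} if he is active and $\nu(m)\in D$. If $w_i\notin D$, then $\mu(w_i)$ is active and has an index above $i$, so she ranks him below $m_i$. Let $s_i$ be her favourite among $\mu(w_i)$ and the guards whom she ranks below $m_i$. Her \emph{suitors} are $s_i$ and all active men whom she ranks below $s_i$. Women in $D$ have no suitors.

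Each man $m$ ranks above $\nu(m)$ exactly those women of whom he is a suitor. An active man is a suitor of $\mu(m)$, and he ranks her first. An inactive man is nobody's suitor, and he ranks $\nu(m)$ first and $\mu(m)$ second. The remaining comparisons are arbitrary. This gives (i).

The matching $\nu$ is stable because each woman prefers her husband to all her suitors. Since it is Pareto efficient for women, it is the women-optimal stable matching. By Fact 2, any stable matching $\nu'$ marries each woman either to her husband in $\nu$ or to a suitor. Hence the women in $D$, and so all guards, keep their spouses in $\nu'$. Suppose that $\nu'\ne\nu$, and take the largest $i$ with $\nu'(w_i)\ne m_i$. The man $s_i$ is a guard or has an index above $i$, so he keeps his wife. Then $w_i$ is married to a suitor whom she ranks below $s_i$, and $(s_i,w_i)$ blocks $\nu'$. This proves (ii).

For (iii), form $D$ by adding each woman to $D_0$ independently with probability $p=N^{-1/2}\le1/2$. Consider the pairs counted by $Z$ in \eqref{e:count}. At most $2N|D|$ of them contain a woman in $D$ or an inactive man. Each of the others consists of a woman $w_i\notin D$ and an active man whom she ranks strictly between $m_i$ and $s_i$.

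To count these, list in the order of $w_i$ the men $m$ below $m_i$ with $\mu(m)\notin D_0$. The men to be counted precede every guard on this list. Each listed man $m$ is a guard with probability at least $p(1-p)\ge p/2$. This event depends only on the two women $\mu(m)$ and $\nu(m)$, whom he shares with at most two other men. Among the first $k$ listed men we can therefore find $\lceil k/3\rceil$ for whom these events are independent. The expected number of listed men who precede every guard is thus at most $\sum_{k\ge1}(1-p/2)^{\lceil k/3\rceil}\le6/p$. It follows that
\[
\E Z\le2N(|D_0|+pN)+6N/p=2N|D_0|+8N^{3/2}.
\]
Choose $D$ so that $Z$ is at most this bound. Then (iii) follows from \eqref{e:count} and $R_M(\mu)\le2/N$.
\end{proof}

With this lemma, the ceiling on men's loss can be approached for every profile of women's preferences.

\begin{proposition}\label{p:men}
For any $\kappa$, $n$ and $\succ_W$, there exists a completion in which
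\[
L_M(\sigma^*)\ge1-\rho-\frac{10}{\sqrt N}.
\]
There also exists a completion in which $L_M\ge1-\rho-\frac2\kappa-\frac9{\sqrt N}$ in every stable matching scheme.
\end{proposition}

\begin{proof}
I describe the construction in a form that will be used again. Let $\nu$ result from a serial dictatorship, and choose a block size $b\in\{1,n\}$. Cut $w_1,\dots,w_N$ into consecutive blocks $W_1,W_2,\dots$ of size $b$, and let $M_j=\nu(W_j)$. Block indices are taken modulo $N/b$, which is a multiple of $\kappa$. Choose a shift $d$, with $1\le d<N/b$, that is not a multiple of $\kappa$. Place $W_j$ and $M_{j+d}$ in community $j$ modulo $\kappa$, and let $\mu$ marry them so as to minimize the sum of these women's ranks.

Every couple in $\nu$ is split between two communities, and $D_0$ consists of the last $d$ blocks. Take men's preferences from Lemma \ref{l:complete}. By (i), $\mu$ gives each man his favourite woman in his community, so it is the men-optimal stable matching there. If $b=n$, it is the only stable matching there, since by Fact 2 any other would lower the sum of women's ranks. By (ii) and (iii),
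\begin{equation}\label{e:both}
L_M\ge1-R_W(\nu)-\varepsilon,\qquad 2L\ge1-R_W(\mu)-\varepsilon,\qquad\varepsilon=\frac{2bd}N+\frac9{\sqrt N}.
\end{equation}
This holds for $\sigma^*$ if $b=1$, and for every stable matching scheme if $b=n$.

Now let $\nu$ minimize $R_W$. It is Pareto efficient for women, so Fact 4 applies. Setting $d=1$, with $b=1$ and then $b=n$, gives the two claims.
\end{proof}

Since $\rho\le\frac{N+1}{2N}$, no priority profile guarantees that men lose appreciably less than half of their lists under $\sigma^*$. A common ranking of men, such as an exam, is asymptotically the safest choice.

Women may gain enough in this construction to offset what men lose. To obtain losses on average, they must already be reasonably well matched before integration. This can always be arranged.

\begin{proposition}\label{p:average}
(a) Let $N\to\infty$. Every $\succ_W$ has a completion in which $L(\sigma^*)\ge\frac14-o(1)$, and a completion in which $L\ge\frac14-\frac1\kappa-o(1)$ in every stable matching scheme. If all women have the same list, then $L<\frac14$ for all completions and stable matching schemes.

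(b) Let $n,\kappa\to\infty$. All but a vanishing fraction of the profiles $\succ_W$ have a completion in which $L\ge\frac12-o(1)$ in every stable matching scheme.
\end{proposition}

\begin{proof}
(a) The last claim follows from Proposition \ref{p:upper}. For the others, fix $b\in\{1,n\}$, and let $\Delta$ be the set of positive integers $d\le\lceil\sqrt N/b\rceil$ that are not multiples of $\kappa$. All of them are below $N/b$, and $b|\Delta|\ge\sqrt N/2$.

Order the women uniformly at random. Each set $U_j=\bigcup_{d\in\Delta}W_{j-d}$ is then a uniform sample of at least $\sqrt N/2$ women. Let $\bar r(m)$ be the mean of $\rk_w(m)/N$ over all women. By the inequality of \citet{hoeffding1963} for sampling without replacement, the mean over $U_j$ exceeds $\bar r(m)+N^{-1/5}$ with probability at most $\exp(-N^{1/10})$. There are at most $N^2$ pairs $(j,m)$, so for large $N$ some order avoids all these events. Let $\nu$ be the serial dictatorship in that order.

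Write $\mu_d$ for the matching obtained with shift $d$. On each block it is at least as good for women as a uniformly random bijection. Averaging over shifts,
\[
\frac1{|\Delta|}\sum_{d\in\Delta}R_W(\mu_d)\le\frac1N\sum_j\sum_{m\in M_j}\frac1{|U_j|}\sum_{w\in U_j}\frac{\rk_w(m)}N\le\frac{N+1}{2N}+N^{-1/5}.
\]
Hence some $d\in\Delta$ has $R_W(\mu_d)\le\frac12+o(1)$. Since $bd\le b+\sqrt N$, \eqref{e:both} gives $L\ge\frac14-\frac bN-o(1)$, as required.

(b) Draw $\succ_W$ uniformly, let $\nu$ be the serial dictatorship in a fixed order, and set $b=n$ and $d=1$. Conditional on $\nu$, women's lists are independent, and that of $w_i$ is uniform subject to $m_i$ being the best of the $q=N-i+1$ men $m_i,\dots,m_N$.

To bound $R_W(\mu)$, let the women in $W_j$, for $j<\kappa$, choose in turn from $M_{j+1}$. If $t$ men remain when $w_i$ chooses, her choice has expected position $1+\frac q{t+1}$ among those $q$ men. Since $t\le q$, his expected rank in her full list is
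\[
\Big(1+\frac q{t+1}\Big)\frac{N+1}{q+1}\le\frac{2(N+1)}{t+1}.
\]
Summing over $t=1,\dots,n$ gives $\E R_W(\mu)\le\frac1\kappa+O\big(\frac{\ln(n+1)}n\big)=o(1)$. The claim follows from Markov's inequality and \eqref{e:both}.
\end{proof}

So far the completion could depend on women's preferences. A designer can prevent this by randomizing. A \emph{lottery} is a probability distribution over $\succ_W$. The completion may depend on the lottery but not on the draw, whereas the matching scheme may depend on both. A lottery is \emph{anonymous} if it is unchanged by relabelling the men. In the \emph{multiple lottery} each woman draws a uniformly random list independently. In the \emph{single lottery} all women share one uniformly random list.

For men, the multiple lottery has the worst guarantee of all anonymous lotteries.

\begin{proposition}\label{p:multiple}
(a) Under an anonymous lottery, $\E L_M<\frac12$ for all completions and stable matching schemes. Under the multiple lottery, the women-optimal scheme has $\E L\le\frac14+o(1)$ for all completions as $N\to\infty$.

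(b) Let $\kappa\to\infty$. Under the multiple lottery, there exists a completion in which every stable matching scheme has $\E L_M\ge\frac12-o(1)$ and, if also $n\to\infty$, $\E L\ge\frac14-o(1)$.
\end{proposition}

The proof uses the principle of deferred decisions \citep{knuth1976} in the following form. Suppose that women rank the participating men independently and uniformly, and run DA one proposal at a time according to a fixed rule. Given the past, a woman accepts her $i$-th proposal with probability $1/i$. We may therefore let independent coins $\xi_{w,i}$, with $\Pr(\xi_{w,i}=1)=1/i$, decide all acceptances. For $i\le h$, define
\begin{equation}\label{e:coins}
B(w,i,h)=\{\xi_{w,i}=1,\ \xi_{w,i+1}=\dots=\xi_{w,h}=0\}.
\end{equation}
This event has probability $1/h$. It is independent of whether $w$ receives an $i$-th proposal and of who makes it.

\begin{proof}
(a) Fix a man $m$ and let $X$ be his $k$ favourite women. Run women-proposing deferred acceptance, at first with only the women in $X$. This stage ends when $k$ men have received proposals. At each step the history involves only men who have already received one. By anonymity, each new man who receives a proposal is therefore uniformly distributed among the rest. Hence $m$ receives a proposal from $X$ in this stage with probability $k/N$.

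In that event he marries a woman in $X$ in the women-optimal stable matching, and by Fact 2 in every stable matching. As this holds for all $k$, his expected rank is at most $(N+1)/2$. Thus $\E L_M\le\frac{N+1}{2N}-\frac1N<\frac12$.

Under the multiple lottery, women make at most $N(1+\ln N)$ proposals in expectation, whatever men's preferences are \citep{wilson1972}. The women-optimal scheme therefore has $\E L_W\le\E R_W(\nu)=o(1)$.

(b) Let $\tau=\lceil\sqrt\kappa\rceil$ and call $\tau$ of the communities \emph{poor}. Fix a common order of all women in which those from poor communities come last. Men from poor communities have this order as their list. Every other man moves the women of his own community to the top and changes nothing else.

The men in a community have the same list, so its unique stable matching is the one in which women choose in the order of that list. Hence $R_M(\mu)\le(1+\tau)/\kappa$. A woman who chooses among $t$ men obtains expected rank $\frac{N+1}{t+1}$, so $\E R_W(\mu)=O\big(\frac{\ln(n+1)}n\big)$.

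Now run DA in the society, and let $w$ be a woman whose community is not poor. She receives at least $\tau n$ proposals, because each man who marries into a poor community has proposed to her. Thus she marries her $i$-th proposer only if $B(w,i,\max\{i,\tau n\})$ occurs, and she marries any given man with probability at most $1/(\tau n)$. In expectation, at most $N/\tau$ such women marry within their community. Every other woman is ranked by her husband no better than in the common order. Therefore $\E R_M(\nu)\ge\frac12-\frac1\tau$ under DA, and hence in any stable matching. Both claims follow, since $L_W\ge-R_W(\mu)$.
\end{proof}

Other lotteries protect men better, but none protects them well. Let $g=0.6590\ldots$ solve $g=1/(1+e^{-g})$, and define
\[
c=\frac{(1-g)^2}2+\frac{1-g^3}3=0.2960\ldots
\]

\begin{proposition}\label{p:any}
Let $\kappa\to\infty$. For every lottery, there exists a completion in which $\E L_M\ge c-o(1)$ in every stable matching scheme.
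\end{proposition}

\begin{proof}
Fix a large integer $K$. I construct a random completion such that, for every fixed $\succ_W$, the minimum of $L_M$ over stable schemes has expectation at least $c-O(1/K)-o(1)$. Averaging over the lottery, some realization of the completion then satisfies the same bound. Since $K$ is arbitrary, this suffices.

Divide the women as evenly as possible into $K^2$ cells $(a,j)$, where $a\le K$ is the \emph{column} and $j\le K$ is the \emph{level}. Each man independently draws a uniform type $(a,t)$ from the same grid. He first lists the cells $(a,1),\dots,(a,t)$ in this order. He then lists all remaining women by increasing level, with column $a$ first within each level. Other ties are broken in a fixed way.

Form as many communities as possible from $n$ men of some type $(a,t)$ and $n$ women of cell $(a,t)$, and group the rest arbitrarily. The expected number of men in the rest is $O(K^2(n+\sqrt N))=o(N)$. Every other man ranks all women of his community within his first $N/K+K$ positions. Hence the largest possible $R_M(\mu)$ has expectation at most $1/K+o(1)$.

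After integration it is enough to consider DA. Let $O_m$ be the set of women whom $m$ can obtain with some list, given the lists of everybody else. By Fact 3 he marries his favourite woman in $O_m$. Let $\ell_m$ be the lowest level at which his column meets $O_m$, with $\ell_m=K+1$ if there is none. Crucially, $\ell_m$ is independent of the second coordinate $t$ of his own type.

Call $m$ \emph{served} if $t\ge\ell_m$, and let $v_m$ be the level of his wife. If he is served, then $v_m=\ell_m$. Otherwise $v_m\le\ell_m$, and he prefers all women of levels below $v_m$ to his wife. Choose $m$ uniformly and put $x=(\ell_m-1)/K$. Given $x$, he is served with probability $1-x$. Since every woman is married, $(v_m-1)/K$ has mean $\frac12-\frac1{2K}+o(1)$. Subtracting the part of this mean that is due to served men,
\begin{equation}\label{e:served}
\E R_M(\nu)\ge\frac12-\frac1{2K}-\E f(x)-o(1),\qquad f(x)=x(1-x).
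\end{equation}

Each level contains a fraction $1/K+o(1)$ of the women. Served men with $x=s$ marry at level $sK+1$, and all men with $x\le s$ marry at levels up to $sK+1$. Therefore
\begin{equation}\label{e:capacity}
(1-s)\Pr(x=s)\le\frac1K+o(1),\qquad\Pr(x\le s)\le s+\frac1K+o(1).
\end{equation}
For every $x\in[0,1]$ we have
\[
f(x)\le\big(f(x)-f(g)\big)^++\int_g^1\mathbf 1\{x\le s\}(2s-1)\,ds,
\]
because the integral equals $f(\max\{x,g\})$. The first term vanishes outside $[1-g,g]$. Taking expectations and using \eqref{e:capacity}, we find that, up to $O(1/K)+o(1)$,
\[
\E f(x)\le\int_{1-g}^g\frac{f(s)-f(g)}{1-s}\,ds+\int_g^1s(2s-1)\,ds.
\]
Since $\ln\frac g{1-g}=g$, the right-hand side equals $g-\frac{g^2}2+\frac{g^3}3-\frac13=\frac12-c$. Substituting into \eqref{e:served} completes the proof.
\end{proof}

The proof uses only that DA marries everybody, is strategy-proof for men, and does not observe the communities. The bound thus applies to any randomization over deterministic mechanisms with these properties, including top trading cycles with random priorities.

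The single lottery comes within four percentage points of this bound, so one might conjecture that it is optimal. It is not. In the \emph{$\theta$-hybrid lottery}, each man independently draws a uniform number $u_m\in[0,1]$. Every woman ranks the men with $u_m\le\theta$ first, following her own independent uniform order of all men, and ranks the others by increasing $u_m$. The single and multiple lotteries correspond to $\theta=0$ and $\theta=1$. Let $\lambda(\theta)$ be the maximum of $\E L_M(\sigma^*)$ over all completions. Part (a) below adapts the result of \citet{bhalgat2011} to the present setting.

\begin{proposition}\label{p:hybrid}
(a) As $\kappa\to\infty$, $\lambda(0)\to\frac13$.

(b) For every sufficiently small fixed $\theta>0$, $\lambda(\theta)\le\frac13-\frac{\theta^3}6+o(1)$ as $N\to\infty$.
\end{proposition}

\begin{proof}
\emph{Step 1: the lower bound in (a).} Use the random completion from Proposition \ref{p:any}. Under the single lottery men choose in turn. Cut the beginning of this sequence into $K-1$ phases of $\lceil(1+1/K)N/K\rceil$ men. With probability $1-o(1)$, each phase contains more men of each column than there are women in any cell.

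In that event all levels up to $j$ are exhausted by the end of phase $j$. Indeed, once the lower levels are gone, every man of column $a$ chooses from cell $(a,j)$ while it lasts. A man in phase $j+1$ whose type has $t\le j$ then obtains a percentile rank of at least $j/K-o(1)$. Hence
\[
\E R_M(\nu)\ge\frac1K\sum_{j=1}^{K-2}\Big(\frac jK\Big)^2-o(1)=\frac13-O(1/K)-o(1),
\]
whereas $\E R_M(\mu)\le1/K+o(1)$.

\emph{Step 2: men with $u_m>\theta$.} Fix $\theta\in[0,\frac13]$ and any completion. Let $\mu^\circ$ minimize $R_M$ over all matchings, and put $r_m=\rk_m(\mu^\circ(m))/N$. Then
\begin{equation}\label{e:regret}
L_M(\sigma^*)\le\frac1N\sum_m\Big(\frac{\rk_m(\nu(m))}N-r_m\Big)^+.
\end{equation}
Let $T(X)$ be the set of women who marry when DA is run with only the men in $X$. By Fact 1, both $T(X)$ and the set of proposals grow with $X$. Let $X_u=\{m:u_m\le u\}$ and $q_m(u)=\Pr(\mu^\circ(m)\in T(X_u))$. Since $|T(X)|=|X|$, we have $\sum_mq_m(u)=uN$.

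A man with $u_m=u>\theta$ marries his favourite woman outside $T(X_u\setminus\{m\})$, so his rank is at most $|X_u\setminus\{m\}|+1$. The expected distance between this bound and $uN$ is $O(\sqrt N)$. He contributes to \eqref{e:regret} only if $\mu^\circ(m)\in T(X_u\setminus\{m\})$. For each fixed $u$, this event is independent of $u_m$ and has probability at most $q_m(u)$. Up to $o(1)$, the expected contribution of these men is therefore at most
\[
I=\int_\theta^1\frac1N\sum_mq_m(u)(u-r_m)^+\,du\le\frac{1-\theta^3}3.
\]
Setting $\theta=0$ completes the proof of (a).

\emph{Step 3: men with $u_m\le\theta$.} Let $\theta>0$ and $F=X_\theta$, and note that $\E\big||F|-\theta N\big|=O(\sqrt N)$. The wives of these men are found by running DA on $F$ alone, and their ranks are at most $|F|$. Let $V$ be the set of $m\in F$ with $\mu^\circ(m)\in T(F\setminus\{m\})$. As in Step 2, $\E|V|\le\theta\sum_mq_m(\theta)=\theta^2N$.

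A man $m\in F\setminus V$ contributes nothing to \eqref{e:regret}. To see this, let him enter DA last among $F$. The algorithm then stops at the first proposal to a free woman, so $\mu^\circ(m)$ never rejects him. Thus
\begin{equation}\label{e:split}
\E L_M(\sigma^*)\le I+I'+o(1),\qquad I'=\frac1{N^2}\,\E\sum_{m\in V}\rk_m(\nu(m))\le\theta^3+o(1).
\end{equation}

Put $z_m=\min\{r_m,\theta\}/\theta$ and let $\beta$ be the mean of $z_m$ over all men. For $u\ge\theta$ we have $(u-r_m)^+\le u-\theta z_m$. Moreover, $q_m(u)z_m\ge q_m(u)+z_m-1$, so the mean of $q_m(u)z_m$ is at least $(u+\beta-1)^+$. If $\beta\ge2\theta$, then
\[
I\le\frac{1-\theta^3}3-\theta\int_{1-2\theta}^1(u+2\theta-1)\,du=\frac{1-\theta^3}3-2\theta^3,
\]
and (b) follows from \eqref{e:split}.

Assume from now on that $\beta<2\theta$. It remains to show that $I'\le\theta^3/6+o(1)$. Let $A$ be the number of proposals when DA is run on $F$. A man in $F\setminus V$ makes at most $\min\{Nr_m,|F|\}$ of them, so for large $N$
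\[
\E A\le(\theta^2\beta+\theta^3+o(1))N^2\le4\theta^3N^2.
\]

\emph{Step 4: few proposals go far down a list.} All proposals below refer to DA on $F$. Let $H_h$ be the number of women who receive more than $h$ proposals, so that $\sum_{h\ge0}H_h=A$. The sum of $1/h$ over the integers in $[\theta^{5/3}N,\theta^{4/3}N]$ tends to $\frac13\ln(1/\theta)$. With $\eta=13/\ln(1/\theta)$ and $N$ large, some $h$ in this range therefore satisfies $h\,\E H_h\le\eta\theta^3N^2$. Fix this $h$ and write $H=H_h$. In particular $\E H\le\eta\theta^{4/3}N$.

Let $y=\theta^{7/6}N$, and call a proposal \emph{deep} if it goes beyond the first $y$ positions of the proposer's list. The number $J$ of men who make deep proposals satisfies $\E J\le\E A/y\le4\theta^{11/6}N$. Let $Q$ count the deep proposals that are among the first $h$ received by their addressee.

Suppose that the $i$-th proposal to $w$ is deep, where $i\le h$, and that the event $B(w,i,h)$ in \eqref{e:coins} occurs. Then either $w$ marries that proposer or she receives more than $h$ proposals. These events are disjoint for different $i$, so $\E Q/h\le\E J+\E H$. Hence
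\[
\E Q\le(4\theta^{1/6}+\eta)\theta^3N^2.
\]

Each man makes at most $y+H$ proposals that are not counted in $Q$. Let $G$ be the event that $H>y$, which has probability at most $\eta\theta^{1/6}$ by Markov's inequality. Then
\begin{equation}\label{e:deep}
\sum_{m\in V}\rk_m(\nu(m))\le2y|V|+Q+|F|\,|V|\,\mathbf 1_G.
\end{equation}

To bound the last term, define $G_m$ like $G$, but for DA on $F\setminus\{m\}$. This event is contained in $G$, is independent of $u_m$, and coincides with $G$ when $m\notin F$. Therefore
\[
(1-\theta)\sum_m\Pr(G_m)=\E\big[(N-|F|)\mathbf 1_G\big]=(1-\theta)N\Pr(G)+O(\sqrt N),
\]
so that $\sum_m\Pr(G\setminus G_m)=O(\sqrt N)$. Consequently
\begin{align*}
\E\big[|V|\mathbf 1_G\big]&\le\theta\sum_m\Pr\big(\mu^\circ(m)\in T(F\setminus\{m\}),\ G_m\big)+O(\sqrt N)\\
&\le\theta\,\E\big[|F|\mathbf 1_G\big]+O(\sqrt N)=\theta^2N\Pr(G)+O(\sqrt N).
\end{align*}
Taking expectations in \eqref{e:deep} gives $I'\le(6\theta^{1/6}+\eta+\eta\theta^{1/6})\theta^3+o(1)$. The factor in parentheses tends to zero with $\theta$, so it is below $\frac16$ when $\theta$ is small.
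\end{proof}

\section{Conclusion}

Large losses from integration do not require special preferences on both sides of the market. With many communities, every priority profile leaves men exposed to losing about half of their lists, and every lottery leaves them exposed to an expected loss of about 29.6\% or more. A designer who insists on stability and wants a better guarantee must let priorities depend on men's preferences or on the communities, for instance by favouring local students as in \citet{hafalir2022}.

Two questions remain open. First, I have not identified the best lottery. Its limiting worst-case loss is at least $c$ and strictly below one third, but the improvement proved in Proposition \ref{p:hybrid} is numerically tiny. Second, for a fixed number of communities my bounds are asymptotically tight only for the men-optimal scheme. I do not know whether the terms in $1/\kappa$ in Propositions \ref{p:men} and \ref{p:average} are needed.

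\end{document}
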